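# Kernel regression for functional data without ergodicity: Asymptotic normality at typical points

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* Primary 62G08; secondary 62G20, 62M10, 60G15

*Keywords:* Asymptotic normality; Functional dependent data; Gaussian processes; Martingale difference; Regression estimation; Small ball probabilities

**Abstract.** We study the Nadaraya–Watson estimator when the covariate lies in a separable Banach space. The errors are martingale differences with a conditional moment of order above two and a conditional variance that depends continuously on the covariate. On the covariates we assume only that their conditional law given the past is log-convex, up to a Gaussian factor, along one fixed direction. No stationarity, ergodicity, mixing or small ball factorization is required. Suppose that the number $N$ of observations in the window tends to infinity and that $h\log\log N\to0$, where $h$ is the non-random bandwidth. Then the standardized stochastic error is asymptotically normal outside a set of points whose measure tends to zero. For a Hölder regression function, with undersmoothing, the usual confidence interval attains its nominal level in the same sense. Under these bandwidth conditions the result covers every stationary Gaussian covariate sequence. We show that ergodicity alone is not sufficient. For Gaussian data in a Hilbert space, we also determine exactly when the conditional small ball factorization of the ergodic literature holds at some point, and when it holds almost everywhere. For a Gaussian autoregression it forces geometric $\beta$-mixing.

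## 1. Introduction

Kernel regression on a functional covariate is now a standard tool; see the monograph [8]. Let $(X_i,Y_i)_{i\ge1}$ be random pairs, with $Y_i$ real and $X_i$ in a separable Banach space $(\mathcal E,\|\cdot\|)$. The regression function $r$ is estimated by

$$
\hat r_n(x)=\frac{\sum_{i\le n}Y_i\Delta_i(x)}{\sum_{i\le n}\Delta_i(x)},\qquad \Delta_i(x)=K\Big(\frac{\|x-X_i\|}{h}\Big).\tag{1.1}
$$

Asymptotic normality of $\hat r_n(x)$ was proved by Ferraty et al. [7] for independent data and by Masry [16] under strong mixing. A recent extension to products of metric spaces is given in [18].

Mixing is hard to check and often false. For this reason Laib and Louani [14] worked with stationary ergodic data and martingale difference errors. Their theorem needs one more hypothesis, numbered (A2) there. It requires the ratio

$$
\frac{\mathbb P(\|X_i-x\|\le h\mid\text{past})}{\mathbb P(\|X_i-x\|\le h)}\tag{1.2}
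$$

to have a nontrivial limit as $h\to0$. They verify this for distances that involve finitely many coordinates. The ergodic theorem then makes the denominator of (1.1) asymptotically non-random, which is a stability condition in the sense of Lai and Wei [13].

To our knowledge, the published limit theorems for (1.1) with nonstationary covariates also rest on a description of this denominator. They obtain it from regeneration [11], from local times [19,20], or from a model close to a unit root [6]. Without such a description, Delattre and Gaïffas [5] obtain error bounds from the martingale structure, and Yakowitz et al. [21] obtain consistency of a modified estimator from ergodicity. Neither gives a limit law.

We show that no description of the denominator is needed. It is enough that each covariate contain a fresh smooth random component in one direction, however small that component is. The dynamics may otherwise be arbitrary and may react to past errors. The estimator and its confidence interval are unchanged. The conclusion holds at most points $x$, not at every point (Theorem 1 and Corollary 1).

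Normality can fail because the number of visits to a window acts as a stopping rule for the errors observed there. Along a smooth direction, however, the logarithm of the compensated number of visits is a convex function of the location, up to a known quadratic. Convex sequences are few. The $m$ windows of a block thus have only $e^{o(m)}$ essentially different collections of sample sizes, whereas biasing a positive fraction of them has probability $e^{-cm}$.

We then examine the hypotheses of [14]. Ergodicity without (A2) does not give normality (Proposition 1). For Gaussian curves, convergence of (1.2) is decided by the canonical correlations $\rho_k$ between past and present (Theorem 2). If these are bounded away from one, it holds at some point exactly when $\sum\rho_k^4<\infty$, and almost everywhere exactly when $\sum\rho_k^2<\infty$.

## 2. Main results

### 2.1. Notations and hypotheses

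Let $B(x,h)$ be the closed ball, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. A ratio with denominator zero is set to zero. Put $\varepsilon_i=Y_i-r(X_i)$ and

$$
N_n(x)=\#\{i\le n:X_i\in B(x,h)\},\qquad V_n(x)=\sum_{i\le n}\Delta_i^2(x).
$$

For $\kappa\ge0$, let $\mathcal C_\kappa$ be the class of functions $f:\mathbb R\to[0,\infty)$ that either vanish identically, or are positive with $\log f(s)+\kappa s^2/2$ convex. This class is stable under translation. By Hölder's inequality it is also stable under sums and under mixtures with finite values.

**(H1)** $K$ is nonincreasing on $[0,1]$ and vanishes on $(1,\infty)$, with $K(0)=1$ and $K(1)>0$.

**(H2)** The sequence $(X_i)$ is adapted to a filtration $(\mathcal F_i)$. There are a unit vector $e\in\mathcal E$ and $\kappa\ge0$ such that, for each $i$, the conditional law $P_i$ of $X_i$ given $\mathcal F_{i-1}$ almost surely satisfies

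$$
s\mapsto P_i(A+se)\in\mathcal C_\kappa\quad\text{for every Borel set }A.
$$

**(H3)** There is a filtration $(\mathcal G_i)_{i\ge0}$ for which $X_{i+1}$ and $Y_i$ are $\mathcal G_i$-measurable and, for some $\delta\in(0,1]$,

$$
\mathbb E(\varepsilon_i\mid\mathcal G_{i-1})=0,\qquad \mathbb E(\varepsilon_i^2\mid\mathcal G_{i-1})=W_2(X_i),\qquad \mathbb E(|\varepsilon_i|^{2+\delta}\mid\mathcal G_{i-1})\le W_{2+\delta}(X_i).
$$

The functions $W_2$ and $W_{2+\delta}$ are continuous and positive.

**(H4)** $|r(x)-r(y)|\le c_0\|x-y\|^\beta$ for some $c_0,\beta>0$.

**(H5)** The bandwidth $h=h_n(x)>0$ is non-random and measurable, and $h_n(x+se)=h_n(x)$ for all $s$.

Typical points are measured by a probability $\mu$ on $\mathcal E$. We call $\mu$ *diffuse along $e$* if it is absolutely continuous with respect to

$$
\bar\mu(A)=\int\mu(A-se)\varphi(s)\,ds.
$$

This holds for any law with a density on $\mathbb R^k$, and for any law with a density on a single line parallel to $e$. Under (H2) it holds for the law of $X_1$, since $\mu(A+se)$ then vanishes for all $s$ or for none. Convergence *in measure* means convergence in $\mathbb P\otimes\mu$-probability.

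**Discussion of hypotheses.** Conditions (H1), (H3) and (H4) are essentially those of [14], except that the moment of order $2+\delta$ is conditional on the past. Condition (H5) holds for any non-random bandwidth that does not depend on $x$. Some dependence on $x$ is useful in infinite dimension, where small ball probabilities vary greatly with the centre.

Condition (H2) replaces stationarity, ergodicity and the factorization (1.2). It concerns one time step and one direction, and it never compares the conditional law with the marginal law. It does exclude covariates with discrete conditional laws, such as the Bernoulli autoregression.

**Example 1.** Suppose that

$$
X_i=U_i+\sigma_i\zeta_i\,e,\qquad\sigma_i\ge\sigma_0>0,\tag{2.1}
$$

where $\zeta_i$ is independent of $(\mathcal F_{i-1},U_i,\sigma_i)$ and has a density $p\in\mathcal C_{\kappa_0}$. The normal, Student and logistic densities qualify, as do their convolutions with arbitrary laws. Given $(\mathcal F_{i-1},U_i,\sigma_i)$, the probability that $X_i\in A+se$ is

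$$
\int\mathbb 1_A(U_i+te)\,\sigma_i^{-1}p\big((t+s)/\sigma_i\big)\,dt .
$$

Hence (H2) holds with $\kappa=\kappa_0/\sigma_0^2$, whatever the sequence $(U_i)$ is.

**Example 2.** Let $y_i=m_i+\sigma_i\zeta_i$, where $m_i$ and $\sigma_i\ge\sigma_0$ are arbitrary functions of the past and $\zeta_i$ is as above. This includes AR–GARCH, unit root, long memory and controlled systems. The lag vector $X_i=(y_i,\dots,y_{i-k+1})$ has the form (2.1), although its conditional law is singular when $k\ge2$.

**Example 3.** Let $X_i=m_i+\zeta_i$ in $\mathcal E$, with $m_i$ measurable with respect to $\mathcal F_{i-1}$. Suppose that $\zeta_i$ is independent of $\mathcal F_{i-1}$ and has a fixed centred Gaussian law other than $\delta_0$. Choose a continuous linear form $u$ with $\operatorname{Var}u(\zeta_i)=1$, and put $e_0=\mathbb E[u(\zeta_i)\zeta_i]\ne0$. Then $\zeta_i-u(\zeta_i)e_0$ is independent of $u(\zeta_i)$, so (2.1) holds with $e=e_0/\|e_0\|$.

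### 2.2. Asymptotic normality

The standardized stochastic error of $\hat r_n(x)$ is

$$
Z_n(x)=\frac{\sum_{i\le n}\Delta_i(x)\varepsilon_i}{\sqrt{W_2(x)V_n(x)}} .
$$

**Theorem 1.** *Assume (H1)–(H3) and (H5), and let $\mu$ be diffuse along $e$. Suppose that*

$$
N_n(x)\to\infty\quad\text{and}\quad h_n(x)\log\log N_n(x)\to0\qquad\text{in measure.}\tag{2.2}
$$

*Then*

$$
\int\sup_z\big|\mathbb P(Z_n(x)\le z)-\Phi(z)\big|\,\mu(dx)\to0\tag{2.3}
$$

*and*

$$
\sup_z\big|\mu\{x:Z_n(x)\le z\}-\Phi(z)\big|\to0\quad\text{in probability.}\tag{2.4}
$$

*The theorem remains true if every sum over $i\le n$ is replaced by a sum over $i\le\tau_n$, where $\tau_n$ is any finite random integer not depending on $x$. It need not be a stopping time.*

Statement (2.3) is the central limit theorem outside a set of points of vanishing measure. Statement (2.4) concerns the one observed sample.

For use in practice, set

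$$
W_{2,n}(x)=\frac{\sum_{i\le n}\Delta_i(x)(Y_i-\hat r_n(x))^2}{\sum_{i\le n}\Delta_i(x)},\qquad
T_n(x)=\frac{\sum_{i\le n}\Delta_i(x)}{\sqrt{W_{2,n}(x)V_n(x)}}\,\big(\hat r_n(x)-r(x)\big).
$$

This is the statistic of [14, Corollary 1], with the estimated constants written as sums.

**Corollary 1.** *Assume (H1)–(H5), and let $\mu$ be diffuse along $e$. If*

$$
N_n(x)\to\infty\quad\text{and}\quad h_n(x)^{2\beta}N_n(x)\to0\qquad\text{in measure,}\tag{2.5}
$$

*then (2.3) and (2.4) hold with $T_n$ in place of $Z_n$, also for random sample sizes. In particular, the $\mu$-measure of the set of points at which*

$$
\hat r_n(x)\pm\Phi^{-1}(1-\alpha/2)\,\frac{\sqrt{W_{2,n}(x)V_n(x)}}{\sum_{i\le n}\Delta_i(x)}
$$

*contains $r(x)$ tends to $1-\alpha$ in probability.*

Conditions (2.5) are the two bandwidth conditions of [14], with the observed count in place of its expectation. The last assertion is coverage across the function, a notion studied for splines by Nychka [17].

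**Corollary 2.** *Let $(X_i)_{i\in\mathbb Z}$ be any stationary Gaussian sequence in $\mathcal E$, and let $\mu$ be the law of $X_1$. Assume (H1), and (H3) with $\mathcal G_0\supset\sigma(X_i,\,i\le0)$. Let the sample size be $n$. There is a unit vector $e$, depending only on the law of $(X_i)$, such that for every bandwidth satisfying (H5):*

*(i) condition (2.2) implies (2.3);*

*(ii) conditions (H4) and (2.5) imply (2.3) for $T_n$.*

**Remark 1.** For a stationary sequence, with $\mathcal F_i$ its whole past, (2.2) can be checked from the one-step conditional law. It suffices that $nP_1(B(x,h))\to\infty$ and $h\log\log n\to0$ in measure. Indeed, for each $A$, Markov's inequality shows that with probability tending to one at least half of the $P_i(B(x,h))$, $i\le n$, exceed $A/n$. Lemma 1 below then gives $N_n(x)\to\infty$.

The next result shows the limits of these statements.

**Proposition 1.** *Let $\mathcal E=\mathbb R$, $K=\mathbb 1_{[0,1]}$ and $r=0$, and let $\mu$ be the law of $X_1$.*

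*(a) There are a bounded stationary ergodic sequence satisfying (H3), sample sizes $n_l\to\infty$ and bandwidths along which (2.5) holds with $\beta=1$, but $\mu\{x:T_{n_l}(x)>0\}\to3/4$ in probability.*

*In (b) and (c), all the $X_i$ and $\varepsilon_i$ are independent standard normal variables.*

*(b) For every $c>0$ there are stopping times $\tau_n$ and bandwidths such that $N_n(x)\to\infty$ and $h_n\log\log N_n(x)\to c$ in measure, but $\liminf_n\mathbb P(|Z_n(x)|>z)>2(1-\Phi(z))$ for all $x$ and all $z>0$.*

*(c) There are stopping times $\tau_n$ and bandwidths such that (2.2) holds, but $\mathbb P(Z_n(0)>0)\to3/4$.*

Thus ergodicity cannot replace (H2). In the generality of Theorem 1, the iterated logarithm condition is sharp and exceptional points do occur.

### 2.3. The small ball factorization for Gaussian data

Let $\mathcal E$ be a Hilbert space. Let $X$ be centred Gaussian with law $\mu$ and injective covariance, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $u_j$. Put $\xi_j(x)=\langle x,u_j\rangle/\sqrt{\lambda_j}$.

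Let $\mathcal F$ be generated by independent standard normal variables $(\eta_k)$ that are jointly Gaussian with $X$. The finite or infinite past of a Gaussian sequence has this form. The matrix

$$
R=\big(\mathbb E[\eta_k\xi_j(X)]\big)_{k,j}
$$

is a contraction on $\ell^2$. Denote its columns by $R_j$. When $R$ is compact, its singular values $\rho_k$ are the canonical correlations, and we write $\|R\|_p^p=\sum_k\rho_k^p$. Otherwise we set $\|R\|_p=\infty$.

We say that *the factorization holds at $x$* if

$$
L_h(x)=\frac{\mathbb P(X\in B(x,h)\mid\mathcal F)}{\mathbb P(X\in B(x,h))}
$$

converges in probability, as $h\to0$, to a limit that is not almost surely zero. Conditions (A2)(i)–(iii) of [14] imply this property for infinitely many $i$, with $X=X_i$ and $\mathcal F$ the past, at every point to which their theorem applies.

**Theorem 2.** *(i) The factorization holds at some point if and only if $\|R\|<1$ and $\|R\|_4<\infty$. In that case $L_h(x)$ converges in $L^1$ at every $x$ for which $\sum_j\xi_j(x)R_j$ converges in $\ell^2$. This includes the Cameron–Martin space.*

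*(ii) If $\|R\|<1$ and $\|R\|_2<\infty$, then $L_h(x)$ converges in $L^1$, and so the factorization holds, at $\mu$-almost every $x$. Otherwise the factorization fails at $\mu$-almost every $x$.*

**Corollary 3.** *Let $X_i=\rho(X_{i-1})+\zeta_i$ be a centred stationary Gaussian autoregression in a Hilbert space, with $\rho$ bounded and linear, $\zeta_i$ independent of the past, and injective marginal covariance. If the factorization holds at a single point for $X=X_1$ and $\mathcal F=\sigma(X_0)$, then $(X_i)$ is geometrically $\beta$-mixing.*

**Remark 2.** With the Hilbert norm, the theorem of [14] therefore covers no such autoregression that fails to be mixing. If $\rho$ is a nonzero multiple of the identity and $\dim\mathcal E=\infty$, then $R=\rho$, and the factorization fails at every point. Condition (H2) holds by Example 3.

Related earlier work includes Li's comparison theorem for centred Gaussian balls [15], the study of marginal small ball probabilities by Delaigle and Hall [4], and the description of Gaussian mixing through canonical correlations [10].

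## 3. Proofs

Introduce the compensator of $V_t(x)$,

$$
\Lambda_t(x)=\sum_{i\le t}\int K^2\big(\|x-y\|/h\big)\,P_i(dy).
$$

Write $K^2$ as an integral of indicators of its level sets. Then (H2) shows that, for fixed $h$, almost surely

$$
s\mapsto\Lambda_t(x+se)\in\mathcal C_\kappa\quad\text{for all }t.\tag{3.1}
$$

Lemma 1 compares $V_t$ with $\Lambda_t$. Lemma 2 counts convex sequences, and Lemma 3 gives an exponential bound for many windows at once. Lemma 4 combines them on a segment. Lemmas 1 and 3 are uniform in $t$, which is why the sample size may be random. From Lemma 4 on, the subscript $n$ refers to sums over $i\le\tau_n$.

**Lemma 1.** *For each $\eta>0$ there is $c>0$ such that, for all $x$, $h$ and $a>0$,*

$$
\mathbb P\big(\exists t:\ \max(V_t,\Lambda_t)\ge a\ \text{ and }\ V_t\notin[e^{-\eta}\Lambda_t,e^{\eta}\Lambda_t]\big)\le2e^{-ca}.
$$

**Proof of Lemma 1.** We have $e^{\theta y}\le1+(e^\theta-1)y$ for $y\in[0,1]$. So $\exp(\theta V_t-(e^\theta-1)\Lambda_t)$ is an $(\mathcal F_t)$-supermartingale for each real $\theta$.

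If $V_t>e^\eta\Lambda_t$, its logarithm at $\theta=\eta$ is at least $(\eta-1+e^{-\eta})V_t$. If $V_t<e^{-\eta}\Lambda_t$, its logarithm at $\theta=-\eta$ is at least $(1-e^{-\eta}-\eta e^{-\eta})\Lambda_t$. Both constants are positive. The maximal inequality for nonnegative supermartingales concludes the proof. $\square$

The next lemma is a crude discrete form of Bronshtein's entropy bound [3].

**Lemma 2.** *Let $m\ge2$ and $b\ge1$. Let $\mathcal P$ be a set of vectors $p\in[0,b]^m$ whose increments $p_{j+1}-p_j$ are nondecreasing and lie in $[-2,2]$. There is a subset $\mathcal P'\subset\mathcal P$ with*

$$
\log|\mathcal P'|\le\log b+Cm^{3/4}\log m
$$

*such that each $p\in\mathcal P$ is within $3m^{-1/4}$, in every coordinate, of some $p'\in\mathcal P'$. The constant $C$ is absolute.*

**Proof of Lemma 2.** Let $\eta=m^{-1/4}$ and $\ell=\lceil\sqrt m\rceil$. Encode $p$ by three items.

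- The number $\lfloor p_1/\eta\rfloor$, which has at most $b/\eta+1$ values.
- The numbers $\lfloor(p_j-p_1)/\eta\rfloor$ for $j\equiv1\pmod\ell$. There are at most $\sqrt m+1$ of them, each with at most $4m/\eta+2$ values.
- The sequence $\lfloor\ell(p_{j+1}-p_j)/\eta\rfloor$. It is nondecreasing with at most $4\ell/\eta+2$ possible levels, so there are at most $m^{4\ell/\eta+2}$ such sequences.

Two vectors with the same code differ by at most $3\eta$ in each coordinate. Keep one element of $\mathcal P$ for each code that occurs. $\square$

Fix $x\in\mathcal E$ and $\theta\in\mathbb R$. Take points $x_1,\dots,x_m$ on the segment $[x,x+e]$ and numbers $v_1,\dots,v_m\ge1$. Define

$$
w_{ij}=\frac{\Delta_i(x_j)}{\sqrt{v_j}}\,\mathbb 1\{V_{i-1}(x_j)\le2v_j\},\qquad
\Psi_{t,j}=\exp\sum_{i\le t}\Big(\frac{\mathrm i\theta w_{ij}\varepsilon_i}{\sqrt{W_2(x_j)}}+\frac{\theta^2w_{ij}^2}{2}\Big).
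$$

The weight $w_{ij}$ is $\mathcal G_{i-1}$-measurable and $\sum_iw_{ij}^2\le3$. Hence $|\Psi_{t,j}|\le e^{3\theta^2/2}$.

For disjoint windows, the following lemma is a quantitative substitute for Knight's theorem [12] on time-changed orthogonal martingales.

**Lemma 3.** *Assume (H1) and (H3). For each $\eta>0$ there are $h_0,v_0,c>0$, not depending on $m$, with the following property. Let $h\le h_0$ and $\min_jv_j\ge v_0$, and suppose that either*

*(a) the balls $B(x_j,h)$ are pairwise disjoint, or*

*(b) $v_l\ge e^{l-j-\kappa}v_j$ whenever $j<l$.*

*Then, for any complex numbers $g_j$ with $|g_j|\le1$,*

$$
\mathbb P\Big(\sup_t\Big|\sum_{j\le m}g_j(\Psi_{t,j}-1)\Big|>\eta m\Big)\le4e^{-cm}.
$$

**Proof of Lemma 3.** The segment is compact. So, for small $h$, the functions $W_2$, $1/W_2$ and $W_{2+\delta}$ are bounded within distance $h$ of it, and

$$
\omega(h)=\sup\{|W_2(y)/W_2(y')-1|:\ y'\in[x,x+e],\ \|y-y'\|\le h\}\to0 .
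$$

Below, $C$ depends only on these bounds and on $\theta$, $\kappa$, $\delta$ and $K(1)$.

Let $\chi_{ij}=\exp(\mathrm i\theta w_{ij}\varepsilon_i/\sqrt{W_2(x_j)})$ and $\bar\chi_{ij}=\mathbb E(\chi_{ij}\mid\mathcal G_{i-1})$. The variable $A_{ij}=\Psi_{i-1,j}e^{\theta^2w_{ij}^2/2}$ is bounded and $\mathcal G_{i-1}$-measurable, and

$$
\Psi_{i,j}-\Psi_{i-1,j}=A_{ij}(\chi_{ij}-\bar\chi_{ij})+A_{ij}\big(\bar\chi_{ij}-e^{-\theta^2w_{ij}^2/2}\big).
$$

By Taylor's formula and (H3), the last term is at most $Cw_{ij}^2(\omega(h)+v_0^{-\delta/2})$ in modulus. Its sum over $i$ and $j$ is therefore at most $\eta m/2$ for suitable $h_0$ and $v_0$.

It remains to treat the martingale differences $D_i=\sum_jg_jA_{ij}(\chi_{ij}-\bar\chi_{ij})$. Put $q_i=\sum_jw_{ij}$. We claim that

$$
\sum_iq_i^2\le Cm,\qquad|D_i|\le Cq_i(1+|\varepsilon_i|),\qquad|D_i|\le C\log(2+|\varepsilon_i|).\tag{3.2}
$$

The middle bound follows from

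$$
|D_i|\le C\sum_j\big(\min(1,w_{ij}|\varepsilon_i|)+w_{ij}\big).\tag{3.3}
$$

In case (a), at most one $w_{ij}$ is nonzero for each $i$, which gives the other two bounds.

In case (b) we have $w_{ij}\le Ce^{-j/2}$, so (3.3) gives the third bound. A nonzero $w_{ij}$ is at least $K(1)v_j^{-1/2}$, whence $\sum_iw_{ij}\le3\sqrt{v_j}/K(1)$. Thus, for $j\le l$,

$$
\sum_iw_{ij}w_{il}\le\frac{3}{K(1)}\sqrt{\frac{v_j}{v_l}}\le Ce^{-(l-j)/2}.
$$

Summing over $j$ and $l$ gives the first bound.

Let $D_i'$ be the real or the imaginary part of $D_i$. Use $e^y\le1+y+y^2e^{|y|}$ and (3.2). For $|\lambda|$ below a positive constant,

$$
\mathbb E(e^{\lambda D_i'}\mid\mathcal G_{i-1})\le1+C\lambda^2q_i^2\,\mathbb E\big((2+|\varepsilon_i|)^{2+\delta}\mid\mathcal G_{i-1}\big)\le e^{C\lambda^2q_i^2}.
$$

The last step uses that $X_i$ is within $h$ of the segment when $q_i>0$. By the maximal inequality and (3.2), for either sign and small $\lambda>0$,

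$$
\mathbb P\Big(\sup_t\ \pm\sum_{i\le t}D_i'>\eta m/4\Big)\le\exp\big(-\lambda\eta m/4+C\lambda^2m\big).
$$

Choose $\lambda$ small and add the four bounds. $\square$

**Lemma 4.** *Assume (H1)–(H3). Fix $x$, and let $h_n\to0$, $a_n\to\infty$ and $b_n\ge1$ be numbers with $h_n\log b_n\to0$. Put*

$$
\psi_n(s)=\log\Lambda_n(x+se)+\kappa s^2/2,\qquad G_n=\{s\in[0,1):a_n\le\psi_n(s)\le b_n\}.
$$

*Then, for each real $\theta$ and any non-random measurable complex functions $g_n$ with $|g_n|\le1$,*

$$
\mathbb E\Big|\int_{G_n}g_n(s)\big(e^{\mathrm i\theta Z_n(x+se)}-e^{-\theta^2/2}\big)\,ds\Big|\to0 .
$$

**Proof of Lemma 4.** We drop the index $n$ and write $V(s)$, $\Lambda(s)$, $Z(s)$ for the values at $x+se$. By (3.1), $\psi$ is a finite convex function unless $\Lambda\equiv0$, in which case $G$ is empty. Choose integers $m\to\infty$ with

$$
mh\to0,\qquad(\log b)/m\to0 .
$$

*Step 1: blocks adapted to the slope.* For $k\ge0$ let $\ell_k=3h2^{-k}$. A *$k$-block* is an interval $[jm\ell_k,(j+1)m\ell_k)$ contained in $[0,1)$, with $j$ an integer. Each $k$-block is the disjoint union, over offsets in $[0,\ell_k)$, of arithmetic progressions with $m$ terms and step $\ell_k$.

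Let $\psi'$ be the right derivative of $\psi$. Partition $G$ into the sets

$$
I_0=G\cap\{|\psi'|<2/\ell_0\},\qquad I_k^\pm=G\cap\{1/\ell_k\le\pm\psi'<2/\ell_k\},\quad k\ge1 .
$$

By convexity, $I_0$ is a union of at most two intervals, and each $I_k^\pm$ is an interval of length at most $b\ell_k$.

*Select* the $0$-blocks contained in $I_0$ and, for $1\le k\le m$, the $k$-blocks contained in $I_k^+$ or in $I_k^-$. Let $G'$ be their union. Each interval loses at most two block lengths, so

$$
\operatorname{Leb}(G\setminus G')\le8m\ell_0+2^{1-m}b\ell_0\to0 .\tag{3.4}
$$

*Step 2: approximate sample sizes.* Let $\mathcal P_0$ be the set of vectors in $[a,b]^m$ whose increments are nondecreasing and lie in $[-2,2]$. Let $\mathcal P_1$ be the subset whose increments lie in $[1,2]$. Lemma 2 gives non-random nets $\mathcal P_0'$ and $\mathcal P_1'$ of cardinality $e^{o(m)}$.

Let $s_1,\dots,s_m$ be a progression in a selected $k$-block. List it in decreasing order if the block lies in $I_k^-$, and in increasing order otherwise. The vector $(\psi(s_j))_j$ then belongs to $\mathcal P_0$ if $k=0$, and to $\mathcal P_1$ if $k\ge1$. Let $p'$ be the first element of the corresponding net that approximates it as in Lemma 2, and set

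$$
v(s_j)=v_j=\exp(p_j'-\kappa s_j^2/2).\tag{3.5}
$$

This defines $v$ on $G'$, with $|\log(v/\Lambda)|\le3m^{-1/4}$. On $G$ we have $\Lambda\ge e^{a-\kappa/2}\to\infty$. So Lemma 1 and Fubini's theorem give

$$
\mathbb 1_{G'}(s)\,\big(V(s)/v(s)-1\big)\to0\quad\text{in }\mathbb P\otimes\operatorname{Leb}\text{-measure}.\tag{3.6}
$$

*Step 3: a union bound.* Fix $\eta>0$. Consider a progression in any $k$-block with $k\le m$, selected or not. Take either ordering of it and any $p'$ in the corresponding net, and define $v_j$ by (3.5). These objects are non-random.

For large $n$, Lemma 3 applies with $x_j=x+s_je$ and $g_j=g(s_j)$. Case (a) holds when $k=0$, since the step is $3h$. Case (b) holds when $k\ge1$, since the increments of $p'$ are at least one.

Call the progression *bad* if the event of Lemma 3 occurs for some ordering and some $p'$. For large $n$ this has probability at most $e^{-cm/2}$. By Fubini's theorem, the union of all bad progressions has expected length at most $(m+1)e^{-cm/2}\to0$.

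*Step 4: conclusion.* For $s\in G'$, let $\Psi(s)$ be the variable $\Psi_{\tau_n,j}$ attached to the point $s=s_j$ and to the choice of $p'$ made in Step 2. Integrate over the offsets, using Step 3 and the boundedness of $\Psi$. This gives

$$
\limsup_n\ \mathbb E\Big|\int_{G'}g(s)(\Psi(s)-1)\,ds\Big|\le\eta .
$$

Neither $G'$ nor $v$ depends on $\eta$, $\theta$ or $g$. In particular the limit is zero.

Put $Z^*=Z\sqrt{V/v}$. Where $V\le2v$ the weights are not truncated, and $\Psi=\exp(\mathrm i\theta Z^*+\theta^2V/(2v))$. By (3.6),

$$
\mathbb E\Big|\int_{G'}g(s)\big(e^{\mathrm i\theta Z^*(s)}-e^{-\theta^2/2}\big)\,ds\Big|\to0 .\tag{3.7}
$$

Taking $g=1$ yields $\mathbb E\int_{G'}(1-\cos\theta Z^*)\,ds\le\theta^2/2+o(1)$ for every $\theta$. Averaging over small $\theta$, as in the proof of Lévy's continuity theorem, shows that $\mathbb 1_{G'}Z^*$ is tight. By (3.6), $\mathbb 1_{G'}(Z-Z^*)\to0$ in $\mathbb P\otimes\operatorname{Leb}$-measure. Together with (3.4) and (3.7), this proves the lemma. $\square$

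**Proof of Theorem 1.** We first show that, for each $\theta$ and any non-random measurable complex functions $g_n$ on $\mathcal E$ with $|g_n|\le1$,

$$
\mathbb E\Big|\int g_n(x)\big(e^{\mathrm i\theta Z_n(x)}-e^{-\theta^2/2}\big)\,\mu(dx)\Big|\to0 .\tag{3.8}
$$

By (2.2), $h_n\to0$ in $\mu$-measure. Arguing along subsequences, we may assume that $h_n(x)\to0$ for $\mu$-almost every $x$.

We have $K(1)^2N_n\le V_n\le N_n$. So Lemma 1 shows that $\log\Lambda_n-\log N_n$ is bounded in measure. By (2.2) there are numbers $a_n\to\infty$ and $\epsilon_n\downarrow0$ such that, with $b_n(x)=\exp(\epsilon_n/h_n(x))$,

$$
\mathbb P\otimes\mu\,\big\{a_n\le\log\Lambda_n(x)\le b_n(x)-\kappa\big\}\to1 .\tag{3.9}
$$

Let $q=d\mu/d\bar\mu$. For bounded measurable $f$,

$$
\int f\,d\mu=\int\mu(dx)\sum_{l\in\mathbb Z}\int_0^1(fq)\big(x+(l+s)e\big)\,\varphi(l+s)\,ds .
$$

Apply this formula to the integrand of (3.8). By (H5), $h_n$ and $b_n$ are constant on each line parallel to $e$. So, for $\mu$-almost every $x$ and each $l$, Lemma 4 applies at the base point $x+le$. By truncation it extends to weights dominated by a fixed integrable function, here $q\varphi$.

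The parts of the inner integrals over the sets $G_n$ therefore contribute $o(1)$, by dominated convergence in $(x,l)$. The remaining parts contribute $o(1)$ by (3.9). This proves (3.8).

For a law $\nu$ on $\mathbb R$ with characteristic function $\hat\nu$, put

$$
D(\nu)=\int|\hat\nu(\theta)-e^{-\theta^2/2}|\,e^{-\theta^2}d\theta .
$$

By the theorems of Lévy and Pólya, $D(\nu_n)\to0$ implies that the distribution functions of $\nu_n$ converge uniformly to $\Phi$.

Take $g_n=1$ in (3.8) and integrate over $\theta$. Then $D$ of the image of $\mu$ under $Z_n$ tends to zero in mean, which gives (2.4).

Next take for $g_n(x)$ the conjugate phase of $\mathbb Ee^{\mathrm i\theta Z_n(x)}-e^{-\theta^2/2}$. Then (3.8) gives $\int|\mathbb Ee^{\mathrm i\theta Z_n(x)}-e^{-\theta^2/2}|\,\mu(dx)\to0$. Integrating over $\theta$ yields (2.3). $\square$

**Proof of Corollary 1.** Under (2.5), $h_n\to0$ in measure, and $N_n\le h_n^{-2\beta}$ with probability tending to one. Hence (2.2) holds. By (H4) and the Cauchy–Schwarz inequality,

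$$
V_n^{-1/2}\Big|\sum_{i}\Delta_i(x)(r(X_i)-r(x))\Big|\le c_0h_n^\beta\sqrt{N_n}\to0\quad\text{in measure.}
$$

We next show that $W_{2,n}\to W_2$ in measure. Passing to a subsequence, fix $x$ with $h_n(x)\to0$. Let $d_k$ be the value of $\Delta_i(x)(\varepsilon_i^2-W_2(X_i))$ at the $k$-th index $i$ with $X_i\in B(x,h)$, and let $d_k=0$ if there is no such index.

These indices are predictable. So the $d_k$ are martingale differences, with $\mathbb E|d_k|^p\le C$ for $p=1+\delta/2$. The inequalities of Burkholder and Doob [9] give $\mathbb E\max_{k\le2^j}|d_1+\dots+d_k|^p\le C2^j$. Summing over $j$,

$$
\mathbb P\Big(\sup_{k\ge a}k^{-1}|d_1+\dots+d_k|>\eta\Big)\le C_\eta a^{1-p}.
$$

The same bound holds with $\Delta_i(x)\varepsilon_i$ in the definition of $d_k$. Since $\sum_i\Delta_i\ge K(1)N_n\to\infty$, and $r$ and $W_2$ are continuous, we get $W_{2,n}\to W_2$ in measure.

Finally, $Z_n$ is tight under $\mathbb P\otimes\mu$. Hence $T_n-Z_n\to0$ in measure, and (2.3) and (2.4) carry over to $T_n$. $\square$

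**Proof of Corollary 2.** Let $\mathcal F_i=\sigma(X_j,\,j\le i)$. The innovation $\zeta_i=X_i-\mathbb E(X_i\mid\mathcal F_{i-1})$ is centred Gaussian and independent of $\mathcal F_{i-1}$, and its law does not depend on $i$. If it is not zero, Example 3 gives (H2), and Theorem 1 and Corollary 1 apply.

If it is zero, let $e$ be any unit vector. By induction all the $X_i$ are $\mathcal G_0$-measurable, up to null sets. Along subsequences, we may assume that $h_n(x)\to0$ and that $N_n(x)\to\infty$ in probability for $\mu$-almost every $x$.

At such a point, the summands of $Z_n(x)$ form a martingale difference array. Their conditional variances sum to $1+o_{\mathbb P}(1)$, and their conditional moments of order $2+\delta$ sum to $O(N_n^{-\delta/2})$. The martingale central limit theorem [9, Corollary 3.1] and dominated convergence give (2.3). The passage to $T_n$ in the preceding proof did not use (H2). $\square$

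**Proof of Proposition 1.** All three parts use the classical bias produced by optional stopping.

(a) Let $Y_i=\varepsilon_i$, $i\in\mathbb Z$, be independent fair signs. We construct digits $D_i^l\in\{0,\dots,M_l-1\}$ by induction on $l$. A *cell of level $l$* is a value of $(D_i^1,\dots,D_i^l)$; there is one cell of level $0$. We maintain three properties:

- the joint process of signs and digits is stationary and ergodic;
- $\varepsilon_i$ is independent of the earlier signs and the digits up to time $i$;
- the cells of each level are equally likely.

At step $l$ put $k=2l+1$. Split the successive visits to each cell of level $l-1$ into *runs*. A run ends after $k$ visits if its $k$ signs have a positive sum, and after $k^2$ visits otherwise. Each cell carries a counter modulo $M_l$, which advances by one after each of its runs. Let $D_i^l$ be the value of the counter of the cell visited at time $i$.

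The counters and the current runs have finitely many states. Averaging over time shifts and passing to a weak limit therefore gives a stationary extension with the second property. Take a typical ergodic component of it. This component extends the process of level $l-1$, since that process is ergodic. It keeps the second property, since invariant events are measurable with respect to the past.

In each cell, the runs that start after time $0$ are independent and identically distributed, with some mean length $\bar k$. The law of large numbers gives the third property. The probability $\pi_l$ that a run has a positive sum tends to $\frac12+\frac12\cdot\frac12=\frac34$.

Let $n_l=\lfloor M_1\cdots M_l\bar k\rfloor$ and let $M_l\to\infty$. By the ergodic theorem at level $l-1$, each cell of that level receives $(1+o_{\mathbb P}(1))M_l\bar k$ visits up to time $n_l$. It therefore completes $(1+o_{\mathbb P}(1))M_l$ runs. Fix $M_l$ so large that, with probability at least $1-1/l$:

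- all but a fraction $1/l$ of the cells of level $l$ receive exactly one complete run and no other visit;
- the fraction of these cells with a positive sum of signs is within $1/l$ of $\pi_l$.

The process with all levels is an inverse limit of ergodic processes, hence ergodic. Put $c_0'=1$, $c_l'=c_{l-1}'/(4M_l)$ and $X_i=\sum_lc_l'D_i^l$, and use $h=c_l'/2$ at sample size $n_l$.

Points of one cell of level $l$ are within $c_l'/3$ of each other, while points of different cells are at least $2c_l'/3$ apart. So the windows are exactly the cells. With probability tending to one, $k\le N_{n_l}(x)\le k^2$, and $h\le4^{-l}$. Thus (2.5) holds, and $\mu\{T_{n_l}>0\}\to3/4$.

(b) Let $S_t=\varepsilon_1+\dots+\varepsilon_t$ and $h_n=c/\log n$. Let $\tau_n$ be the first $t\in\{2^n,2^{n+1},\dots,2^{2n}\}$ with $S_t^2\ge t\log n/9$, and let $\tau_n=2^{2n}$ if there is none.

The $n$ events $\{(S_{2t}-S_t)^2\ge t\log n\}$, for $t=2^n,\dots,2^{2n-1}$, are independent and have probability $n^{-1/2+o(1)}$. Each of them forces the stopping condition at $t$ or at $2t$. Hence $S_{\tau_n}^2\ge\tau_n\log n/9$ with probability tending to one.

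Let $p=\mathbb P(|X_1-x|\le h_n)\sim2c\varphi(x)/\log n$. Given the errors, the $\Delta_i(x)$ are independent Bernoulli variables with parameter $p$. So $N_n/(p\tau_n)\to1$ and $h_n\log\log N_n\to c$. Moreover,

$$
\frac{\sum_{i\le\tau_n}\Delta_i\varepsilon_i}{\sqrt{p\tau_n}}=\frac{\sum_{i\le\tau_n}(\Delta_i-p)\varepsilon_i}{\sqrt{p\tau_n}}+\sqrt p\,\frac{S_{\tau_n}}{\sqrt{\tau_n}} .
$$

Given the errors, the first term is asymptotically standard normal by Lindeberg's theorem. The second is a function of the errors, of modulus at least $\sqrt{2c\varphi(x)}/3-o_{\mathbb P}(1)$. This proves (b).

(c) Take $h_n=1/n$. Stop at the $n$-th visit to $B(0,h_n)$ if the errors at these visits have a positive sum, and at the $n^2$-th visit otherwise. For each $x$ we have $N_n(x)/N_n(0)\to\varphi(x)/\varphi(0)$ in probability, so (2.2) holds. As in (a), $\mathbb P(Z_n(0)>0)\to3/4$. $\square$

We turn to Theorem 2. Let $\gamma$ be the standard Gaussian product measure. We use the following facts, for which see [1,2].

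- **Feldman–Hájek.** Two Gaussian measures are equivalent or singular. For $0\le S\le I$, the law $\mathcal N(m,S)$ is equivalent to $\gamma$ if and only if $m\in\ell^2$, $S$ is invertible and $I-S$ is Hilbert–Schmidt.
- **Prékopa.** The Gaussian measure of a translate of a convex set is a log-concave function of the translation.
- **Brascamp–Lieb.** In finite dimension, if a probability $\nu$ has a log-concave density with respect to $\gamma$, then $\operatorname{Var}_\nu f\le\int|\nabla f|^2d\nu$.
- **Logarithmic Sobolev inequality.** If $L$ is a smooth positive probability density with respect to $\gamma$, then $\int L\log L\,d\gamma\le\frac12\int|\nabla\log L|^2L\,d\gamma$.

Fix $x$. Write $\mathbb E_h$ and $\operatorname{Var}_h$ for the mean and variance given $X\in B(x,h)$.

**Lemma 5.** *(i) We have $\mathbb E_h\xi_j(X)=w_j(h)\,\xi_j(x)$, where*

$$
w_j(h)=\mathbb E_h\exp\Big(-\frac{h^2-\|X-x\|^2}{2\lambda_j}\Big).
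$$

*(ii) If $\sum_jy_j$ converges in a Banach space, then $\sum_jw_j(h)y_j$ converges and tends to $\sum_jy_j$ as $h\to0$.*

*(iii) For every $a\in\ell^2$, $\operatorname{Var}_h\big(\sum_ja_j\xi_j(X)\big)\to0$ as $h\to0$.*

**Proof of Lemma 5.** (i) Condition on all coordinates but the $j$-th. Put $z=\langle x,u_j\rangle$, $y=\langle X-x,u_j\rangle$ and $\lambda=\lambda_j$. A nonempty section of the ball has the form $|y|\le\ell$, and on it $h^2-\|X-x\|^2=\ell^2-y^2$. It suffices to check that

$$
\int_{-\ell}^{\ell}(z+y)\,e^{-(z+y)^2/2\lambda}\,dy=z\int_{-\ell}^{\ell}e^{-(\ell^2-y^2)/2\lambda}\,e^{-(z+y)^2/2\lambda}\,dy .
$$

Both sides equal $2\lambda e^{-(z^2+\ell^2)/2\lambda}\sinh(z\ell/\lambda)$.

(ii) The numbers $w_j(h)$ are nonincreasing in $j$, and $e^{-h^2/2\lambda_j}\le w_j(h)\le1$. Summation by parts gives the claim.

(iii) On the ball, the sum over $j\le J$ varies by $O(h)$. By the Prékopa and Brascamp–Lieb theorems, the sum over $J<j\le J'$ has conditional variance at most $\sum_{j>J}a_j^2$. Let $J'\to\infty$, then $h\to0$, then $J\to\infty$. $\square$

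**Proof of Theorem 2.** Write $\eta=R\xi(X)+\eta'$ coordinatewise, where $\eta'\sim\mathcal N(0,I-RR^*)$ is independent of $X$. Regard $L_h=L_h(x)$ as a function of $\eta$. By Bayes' formula, the law of $\eta$ given $X\in B(x,h)$ is $\nu_h=L_h\gamma$. By Lemma 5, its mean $m(h)$ has coordinates

$$
m_k(h)=\sum_jR_{kj}w_j(h)\xi_j(x),
$$

and each coordinate of $R\xi(X)$ has conditional variance tending to zero.

*Necessity.* Suppose that $L_h\to L$ in probability, with $L$ not almost surely zero. Along some sequence $h\to0$, each $m_k(h)$ has a limit $m_k\in[-\infty,\infty]$. For bounded continuous $f\ge0$ depending on finitely many coordinates, Fatou's lemma gives

$$
\int fL\,d\gamma\le\liminf\int f\,d\nu_h .
$$

If some $m_k$ were infinite, compactly supported functions of the $k$-th coordinate would give $L=0$. So all the $m_k$ are finite, and the finite-dimensional marginals of $\nu_h$ converge to those of $\mathcal N(m,I-RR^*)$. Hence

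$$
L\gamma\le\mathcal N(m,I-RR^*).
$$

By the Feldman–Hájek theorem, $\|R\|<1$, $\|R\|_4<\infty$ and $m\in\ell^2$.

For $\mu$-almost every $x$, all the series $\sum_jR_{kj}\xi_j(x)$ converge, and then $m=R\xi(x)$ by Lemma 5(ii). A Gaussian sequence whose variances have an infinite sum is almost surely not in $\ell^2$. So the factorization fails almost everywhere when $\|R\|_2=\infty$.

*Sufficiency.* Suppose that $\|R\|<1$, that $\|R\|_4<\infty$, and that $\sum_j\xi_j(x)R_j$ converges in $\ell^2$ to $m$. By Lemma 5(ii), $m(h)\to m$ in $\ell^2$. After an orthogonal change of the $\eta_k$, the operator $RR^*$ is diagonal with entries $\rho_k^2$. Put $q_k=\rho_k^2/(1-\rho_k^2)$, so that $\sum_kq_k^2<\infty$.

Let $L_h^{J}=\mathbb E(L_h\mid\eta_1,\dots,\eta_J)$, and let $H=-\nabla^2\log L_h^J$. By Prékopa's theorem, $H\ge0$. The measure $L_h^J\gamma$ is a mixture of translates of $\mathcal N(0,\operatorname{diag}(1-\rho_k^2))$. The Hessian of the logarithm of its Lebesgue density is thus at least $-\operatorname{diag}(1-\rho_k^2)^{-1}$. Therefore

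$$
0\le H\le Q=\operatorname{diag}(q_1,\dots,q_J).
$$

Fix $J_0<J$, and let $\Pi$ project on the coordinates $k>J_0$. We can write $H=Q^{1/2}AQ^{1/2}$ with $\|A\|\le1$. Hölder's inequality for Schatten norms gives

$$
\|H\Pi\|_2^2\le\Big(\sum_kq_k^2\Big)^{1/2}\Big(\sum_{k>J_0}q_k^2\Big)^{1/2}=:\epsilon(J_0).
$$

Integration by parts shows that the mean of $\nabla\log L_h^J$ under $\nu_h$ is $(m_k(h))_{k\le J}$. By the Brascamp–Lieb inequality,

$$
\int|\Pi\nabla\log L_h^J|^2\,d\nu_h\le\|\Pi m(h)\|^2+\epsilon(J_0).
$$

Apply the logarithmic Sobolev inequality in the coordinates $J_0<k\le J$, with the others fixed. Then use Pinsker's inequality and let $J\to\infty$. We obtain

$$
\|L_h-L_h^{J_0}\|_{L^1}^2\le\|\Pi m(h)\|^2+\epsilon(J_0).
$$

The right side tends to zero when $h\to0$ and then $J_0\to\infty$.

For fixed $J_0$, the measure $L_h^{J_0}\gamma$ is a fixed nondegenerate Gaussian law convolved with a law that converges to a point mass. So $L_h^{J_0}$ converges in $L^1$. It follows that $L_h$ converges in $L^1$, and its limit has mean one.

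The series $\sum_j\xi_j(x)R_j$ converges when $\xi(x)\in\ell^2$, that is, on the Cameron–Martin space. If $\sum_j\|R_j\|^2=\|R\|_2^2<\infty$, it converges for $\mu$-almost every $x$, because its terms are independent and centred. This completes the proof of (i) and (ii). $\square$

**Proof of Corollary 3.** Take $\eta=\xi(X_0)$. By the Markov property, the matrix associated with the pair $(X_0,X_n)$ is $R^n$. Theorem 2(i) gives $\|R\|<1$ and, for $n\ge2$,

$$
\|R^n\|_2\le\|R\|_4^2\,\|R\|^{n-2}<\infty .
$$

Let $s_k$ be the singular values of $R^n$. The mutual information of $X_0$ and $X_n$ is

$$
I_n=-\frac12\sum_k\log(1-s_k^2)\le\frac{\|R^n\|_2^2}{2(1-\|R\|^2)} .
$$

For a Markov chain, $\beta(n)$ is the total variation distance between the law of $(X_0,X_n)$ and $\mu\otimes\mu$. Pinsker's inequality gives $\beta(n)\le\sqrt{I_n/2}$, which decays geometrically. $\square$
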